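\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\pot}{\textsc{POT}}
\newcommand{\potc}{\textsc{POT-Completion}}
\newcommand{\inc}{{\parallel}}
\newcommand{\val}{\operatorname{val}}

\title{Consistency Checking Partially Ordered Time with Missing Timestamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consistency in the point algebra of partially ordered time ({\pot}) is NP-complete, but Eriksson and Lagerkvist showed that it is decidable in polynomial time when a linear extension of the solution is prescribed. We ask what happens if $k$ of the $n$ events are missing from this linear order. Trying every way of inserting them takes $n^{k+O(1)}$ time. We give a deterministic polynomial-space algorithm running in $2^{O(k\log k+k\sqrt{\log n})}n^{O(1)}$ time. Hence the problem is solvable in $2^{O(k^2)}n^{O(1)}$ time, and in polynomial time when $k=O(\sqrt{\log n})$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither the exponent $k^2$ nor the threshold $\sqrt{\log n}$ can be improved by any computable, nondecreasing, unbounded factor. For the case where all timestamps are missing, we reduce 3-SAT with $m$ clauses to {\pot} with $O(m/\log m)$ variables.
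\end{abstract}

\maketitle

\section{Introduction}

In a distributed system two events need not be causally related, and time is then modelled by a partial order. The \emph{point algebra of partially ordered time} is the basic qualitative formalism for this setting. A network specifies, for each pair of events, which of the relations before ($<$), after ($>$), incomparable ($\inc$) and equal ($=$) are possible. The problem {\pot} asks whether some partial order meets all the specifications.

One often has more information than the network. Logical clocks~\cite{Lamport} arrange the events in a total order $T$ that extends the causal order without revealing it. Eriksson and Lagerkvist~\cite[Lemma~13]{EL23} proved that a network $f$ combined with such an order, written $T\circ f$, can be solved in polynomial time. We study how robust this fact is: \emph{how many timestamps can be lost before the problem becomes hard?}

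For an example, suppose that $u,v,w$ have timestamps while $x,y$ do not. We know that $x<u$, that $w<y$, that $x$ and $y$ are incomparable, and that $v$ is comparable to both $x$ and $y$. If the timestamps give the order $v,u,w$, we can place $v$ below $x$ and $y$. If they give the order $u,v,w$, then $x<v<y$ is forced and there is no solution.

\subsection*{Related work}
The tractable fragments of {\pot} were classified by Broxvall and Jonsson~\cite{BJ}. The algorithm of~\cite{EL23} solves the full problem in $n!\,2^{-n/2}n^{O(1)}$ time by guessing $T$ up to swaps within pairs. Lagerkvist, Groven and Eriksson~\cite{LGE} later obtained $o(n)^n$ time for the more expressive calculus RCC-8. Jonsson, Lagerkvist and Osipov~\cite{JLO} showed that a $2^{o(n)}$ algorithm would contradict the exponential-time hypothesis (ETH). A refutation of ETH has recently been announced (see the references of~\cite{KT}), and none of our statements assumes it.

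With $k$ missing timestamps, the lemma from~\cite{EL23} gives $n^{k+O(1)}$ time, and we know of no better earlier bound. Parameterized algorithms are available for the effective width of the solution~\cite{EL22}, for treewidth~\cite{DJOO}, and for backdoors consisting of pairs of variables~\cite{JLOr}. These do not address our setting: the network may be dense, its solutions may be wide, and one missing event may occur in $n-1$ disjunctive constraints. Inserting vertices into a given order has also been studied for graph layouts. Extending a stack layout is NP-hard with only two missing vertices~\cite{stack}, and extending a queue layout is W[1]-hard in the number of missing vertices and edges~\cite{queue}.

\subsection*{Our contribution}
After the preliminaries in Section~\ref{sec:prelim}, we show in Section~\ref{sec:alg} that the problem with $k$ missing timestamps is solvable, for arbitrary {\pot} constraints, in
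\[
2^{O(k\log k+k\sqrt{\log n})}\,n^{O(1)}
\]
time. In particular it is fixed-parameter tractable. Whether a placement of the missing events works depends only on $O(k^2)$ monotone conditions on pairs of positions and one condition on each single position. The main step is a bound on the number of ways in which the monotone conditions can be jointly true or false.

In Section~\ref{sec:lower} we show that the square root is inherent, because $O(s)$ missing events can select and compare words of $s^2$ bits. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, the answer to our question is therefore $\Theta(\sqrt{\log n})$, and the optimal dependence on $k$ alone is $2^{\Theta(k^2)}$, in the sense of Theorem~\ref{thm:lower}. For the term $k\log k$ we give evidence of a different kind: {\pot} on $n$ variables encodes 3-SAT with $\Omega(n\log n)$ clauses. Section~\ref{sec:conc} discusses what remains open.

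\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$, and logarithms are binary unless a base is shown. A \emph{network} $f$ over a set $V$ of variables assigns a set $f(u,v)\subseteq\{<,>,\inc,=\}$ to each ordered pair of distinct variables, with $f(v,u)$ the converse of $f(u,v)$.

A preorder $\le$ on $V$ puts each pair in exactly one of the four relations. The relation $=$ holds when $u\le v$ and $v\le u$, and we then write $u\equiv v$. The preorder is a \emph{solution} if the relation of each pair $(u,v)$ belongs to $f(u,v)$. A network with a solution is \emph{consistent}.

Let $T$ be a total order on a subset of $V$. Following~\cite{EL23}, the network $T\circ f$ is obtained by deleting $>$ from $f(u,v)$, and $<$ from $f(v,u)$, whenever $u<_Tv$.

\medskip
\noindent{\potc}\\
\textbf{Instance:} A network $f$ over $V$, a set $X\subseteq V$, and a total order $T$ on $L=V\setminus X$.\\
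\textbf{Question:} Is $T\circ f$ consistent?
\medskip

Throughout, $n=|V|$ and $k=|X|$. The variables in $L$ are \emph{stamped} and those in $X$ are \emph{free}. The case $k=n$ is {\pot}.

We use the fact that \textsc{Clique}, parameterized by the size of the clique, is W[1]-complete~\cite{DF}.

\section{Partially Ordered Time with Missing Timestamps}\label{sec:alg}

In this section we replace $f$ by $T\circ f$. Thus, in every solution, $u<v$ implies $u<_Tv$ for stamped $u$ and $v$.

\subsection{Definitions}

We begin by restating the problem in terms of directed paths.

\begin{definition}
A pair $\{u,v\}$ is an \emph{edge}, and $u,v$ are \emph{neighbours}, if $\inc\notin f(u,v)$. An ordered pair $(u,v)$ of distinct variables is \emph{forbidden} if ${<}\notin f(u,v)$.

For a total order $S$ on $W\subseteq V$, let $D_S$ be the digraph on $W$ in which every edge inside $W$ is directed along $S$. The order $S$ is \emph{good} if $D_S$ has no path from $u$ to $v$ for any forbidden pair $(u,v)$. A \emph{completion} is a good order on $V$ that extends $T$.
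\end{definition}

The next lemma is a version of the linear extension argument in~\cite{EL23}.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item If $S$ is a good order on $W$, then reachability in $D_S$ is an antisymmetric solution of $f$ restricted to $W$.
\item If $f$ has a solution in which no two neighbours are equivalent, then there is a completion.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Reachability is a partial order since $D_S$ is acyclic. If $u$ reaches $v\ne u$, then ${<}\in f(u,v)$ since $S$ is good. If neither reaches the other, then $\{u,v\}$ is not an edge, so $\inc\in f(u,v)$.

(2) The union of $<$ and $<_T$ is acyclic. Indeed, a cycle would have to use a $<_T$-step, and each maximal run of $<$-steps would then join two stamped variables and could be replaced by a $<_T$-step. Let $S$ be a total order extending this union. Every arc $u\to v$ of $D_S$ satisfies $u<v$, and hence so do the ends of every nontrivial path. Therefore $S$ is good.
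\end{proof}

The positions of the free variables will be subject to constraints of the following classical kind~\cite{DBV,JC}.

\begin{definition}
Let $i,j\in[k]$ be distinct. A \emph{staircase from $i$ to $j$} is a condition $\sigma(p_i,p_j)$ on points $p\in[N]^k$ that remains true when $p_i$ is decreased or $p_j$ is increased. Given a family of staircases, two points lie in the same \emph{cell} if they give the same truth value to every member of the family.
\end{definition}

The negation of a staircase from $i$ to $j$ is a staircase from $j$ to $i$. We also need two standard properties.

\begin{lemma}\label{lem:stair}
The set of points satisfying a conjunction of staircases is closed under coordinatewise minimum and maximum. Given $K_1,\dots,K_k\subseteq[N]$, one can decide whether it meets $K_1\times\dots\times K_k$ in time polynomial in $N$, $k$ and the number of staircases.
\end{lemma}
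\begin{proof}
Let $p$ and $q$ satisfy a staircase from $i$ to $j$. On these two coordinates, their minimum arises from the point with the smaller $j$th coordinate by decreasing the $i$th. Their maximum arises from the point with the larger $i$th coordinate by increasing the $j$th.

For the test, reject if some $K_i$ is empty, and otherwise start at the least point of the product. While some staircase from $i$ to $j$ is violated, move $p_j$ to the next element of $K_j$, rejecting if there is none. The current point always lies below every solution, and there are at most $kN$ moves.
\end{proof}

\subsection{The algorithm}

Some consistent networks force variables to coincide and have no completion. We deal with them first. A free variable could coincide with any of the stamped ones, but it turns out that one candidate suffices at each step.

\begin{lemma}\label{lem:equal}
Given an instance, one can list $2^{O(k\log k)}$ instances in $2^{O(k\log k)}n^{O(1)}$ time and polynomial space such that:
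\begin{enumerate}
\item each has at most $n$ variables, at most $k$ free variables, and a good order $T$;
\item the input is consistent if and only if some listed instance has a completion.
\end{enumerate}
\end{lemma}
\begin{proof}
To \emph{contract $v$ into $u$}, discard the instance if ${=}\notin f(u,v)$. Otherwise replace $f(u,w)$ by $f(u,w)\cap f(v,w)$ for all other $w$, and delete $v$. The solutions of the result correspond to the solutions of $f$ with $u\equiv v$. Since constraints only shrink, the identity $f=T\circ f$ is preserved.

Call a stamped neighbour $c$ of a free variable $x$ \emph{low for $x$} if $D_T$ has a path, possibly of length zero, from $c$ to some $u$ such that $(x,u)$ is forbidden. Let $c(x)$ be the $T$-last variable that is low for $x$, if there is one. We run the following procedure.
\begin{enumerate}
\item[(a)] While $D_T$ has a path from $u$ to $v$ with $(u,v)$ forbidden, contract $v$ into $u$.
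\item[(b)] List the current instance.
\item[(c)] For each pair of free variables, contract one into the other and recurse. For each free $x$ with $c(x)$ defined, contract $x$ into $c(x)$ and recurse.
\end{enumerate}
Each recursive call has one free variable fewer, and each node has at most $k^2$ children. This gives the resource bounds and (1). If a listed instance has a completion, then the input is consistent by Lemma~\ref{lem:good}(1).

For the converse, note that a path from $u$ to $v$ in $D_T$ implies $u\le v$ in every solution. Hence step (a) only identifies variables that are equivalent in every solution. It remains to show that if the instance listed in (b) is consistent and has no completion, then one of its children is consistent.

Take a solution with as many equivalence classes as possible. By Lemma~\ref{lem:good}(2), some class $C$ has at least two elements. If two of them are free, we are done. Otherwise order $C$ by putting its free variable first, if it has one, and the rest according to $T$.

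This order is not good. If it were, Lemma~\ref{lem:good}(1) would give an antisymmetric solution on $C$. Substituting it for the class $C$, and keeping all other relations, would give a solution of $f$ with more classes.

So some path inside $C$ joins a forbidden pair. As $T$ is good, this path contains a free variable $x$, and it must start at $x$. Its second vertex $c$ is low for $x$, and $c\equiv x$. In particular $c(x)$ is defined. Being a neighbour of $x$, it is comparable or equivalent to $x$. If $x<c(x)$, then $x<u$ for some forbidden pair $(x,u)$, which is impossible. If $c(x)<x$, then $c(x)<c$ and so $c(x)<_Tc$, contrary to the choice of $c(x)$. Thus $x\equiv c(x)$, and the corresponding child is consistent.
\end{proof}

Next we describe completions by staircases. Fix an enumeration $x_1,\dots,x_k$ of $X$ and let $N=|L|+1$. A point $p\in[N]^k$ with $p_1\le\dots\le p_k$ defines a total order $S(p)$ extending $T$: put $x_i$ after exactly $p_i-1$ stamped variables, breaking ties by index. Every extension of $T$ to $V$ has this form for some enumeration.

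Give the stamped variables the ranks $1,\dots,N-1$ along $T$, and define two sets for each $i\in[k]$ and $a\in[N]$.
\begin{itemize}
\item $U_i(a)$ consists of $x_i$ and all variables reachable in $D_T$ from a stamped neighbour of $x_i$ of rank at least $a$.
\item $W_i(a)$ consists of $x_i$ and all variables that reach, in $D_T$, a stamped neighbour of $x_i$ of rank less than $a$.
\end{itemize}
Paths of length zero are allowed. Consider the conditions
\begin{align*}
\alpha_{ij}&:\ \{x_i,x_j\}\text{ is an edge, or }U_i(p_i)\cap W_j(p_j)\ne\emptyset &&(i<j),\\
\beta_{ij}&:\ W_i(p_i)\times U_j(p_j)\text{ contains a forbidden pair} &&(i\le j),\\
\gamma_{ij}&:\ p_i\le p_j &&(i<j).
\end{align*}
As $a$ increases, $U_i(a)$ shrinks and $W_i(a)$ grows. So for $i<j$ the conditions $\alpha_{ij}$ and $\gamma_{ij}$ are staircases from $i$ to $j$, while $\beta_{ij}$ is a staircase from $j$ to $i$. The condition $\beta_{ii}$ depends only on $p_i$. All of them can be tabulated in polynomial time.

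\begin{lemma}\label{lem:paths}
Suppose that $T$ is good and $p_1\le\dots\le p_k$. Then $S(p)$ fails to be good if and only if there are indices $i_1<\dots<i_r$, with $r\ge1$, such that $p$ satisfies $\alpha_{i_1i_2},\dots,\alpha_{i_{r-1}i_r}$ and $\beta_{i_1i_r}$.
\end{lemma}
\begin{proof}
In $D_{S(p)}$, the set $U_i(p_i)$ consists of the variables that $x_i$ reaches without visiting another free variable. Likewise, $W_i(p_i)$ consists of those that reach $x_i$ in this way. Thus $\alpha_{ij}$ says that there is a path from $x_i$ to $x_j$ whose interior is stamped. Given indices as in the statement, we concatenate these paths into one that joins a forbidden pair.

Conversely, a path joining a forbidden pair contains a free variable, since $T$ is good. The indices of the free variables on it are as required.
\end{proof}

It therefore suffices to inspect each cell once. The obvious bounds on the number of cells are $N^k$ and $2^{O(k^2)}$. Our main lemma improves on both over a wide range of $k$ and $N$.

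\begin{lemma}\label{lem:cells}
A family of staircases on $[N]^k$ with at most three members on each unordered pair of coordinates has at most $2^{O(k\log k+k\sqrt{\log N})}$ cells.
\end{lemma}
\begin{proof}
We may assume $k,N\ge2$. Put $s=\lceil\sqrt{\log N}\,\rceil$. By Lemma~\ref{lem:stair}, each cell has a least point $p$. This point determines the cell, and we show that it has a short description.

Let $\Lambda$ consist of those members of the family, and negations of members, that are true at $p$. For $C\subseteq[k]$, let $Q(C)\subseteq[N]^C$ be the set of points satisfying every staircase in $\Lambda$ with both coordinates in $C$. Call $C$ \emph{rigid} if every $q\in Q(C)$ satisfies either $q_j\ge p_j$ for all $j\in C$, or $q_j<p_j$ for all $j\in C$. Singletons are rigid. Choose a partition of $[k]$ into rigid sets of size at most $s$ with as few parts as possible.

\emph{Each part is determined by at most one outside coordinate.}
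For a part $C$, let $B(C)$ be the set of $q\in Q(C)$ with $q_j<p_j$ for all $j\in C$. If $B(C)$ is empty, then $p|_C$ is the least point of $Q(C)$.

Otherwise $B(C)$ is closed under maximum, so it has a greatest point $q^*$. Replacing $p|_C$ by $q^*$ gives a point below $p$, which must violate some $\sigma_C\in\Lambda$. The replacement preserves all staircases of $\Lambda$ inside $C$, outside $C$, and from $C$ to its complement. Hence $\sigma_C$ goes from some $i\notin C$ to some $j\in C$. Since $\sigma_C(p_i,q_j^*)$ is false, so is $\sigma_C(p_i,q_j)$ for every $q\in B(C)$. By rigidity,
\begin{equation}\label{eq:least}
p|_C\text{ is the least }q\in Q(C)\text{ that satisfies }\sigma_C(p_i,q_j).
\end{equation}
We call $i$ the \emph{source} of $C$, and the part containing $i$ the \emph{parent} of $C$.

\emph{The parent relation has few cycles.}
Let $Z$ be the union of the parts on a cycle, and let $q\in Q(Z)$. Let $C$ be one of these parts, with $\sigma_C$ going from $i$ to $j$, and suppose that $q\ge p$ on the parent of $C$. Then $\sigma_C(q_i,q_j)$ implies $\sigma_C(p_i,q_j)$, so $q\ge p$ on $C$ by~\eqref{eq:least}. Going around the cycle, we see that $q\ge p$ holds on all of its parts or on none. As the parts are rigid, so is $Z$.

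A cycle has at least two parts, so the choice of the partition gives $|Z|>s$. Each part has at most one parent, so the cycles are disjoint. Hence there are at most $k/s$ cycles.

\emph{The description.} We record:
\begin{enumerate}
\item the partition, in at most $k^k$ ways;
\item the truth values of the staircases inside the parts, in at most $2^{3ks/2}$ ways;
\item for each part $C$, either $\sigma_C$ or the fact that $B(C)$ is empty, in at most $(3k^2+1)^k$ ways;
\item one part on each cycle and the value of $p$ at its source, in at most $2^kN^{k/s}$ ways.
\end{enumerate}
The first two items determine $Q(C)$ for every part $C$. This gives $p$ on the parts without a parent. Equation~\eqref{eq:least} gives $p$ on the parts chosen in the last item, and then on all remaining parts, each after its parent. The product of the four bounds is $2^{O(k\log k+ks+(k/s)\log N)}$, as claimed.
\end{proof}

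We can now assemble the algorithm.

\begin{theorem}\label{thm:main}
{\potc} is solvable deterministically in $2^{O(k\log k+k\sqrt{\log n})}n^{O(1)}$ time and polynomial space. In particular, it is solvable in $2^{O(k^2)}n^{O(1)}$ time, and for each constant $c$ it is solvable in polynomial time on instances with $k\le c\sqrt{\log n}$.
\end{theorem}
\begin{proof}
Consider each instance listed by Lemma~\ref{lem:equal}, and each of the at most $k!$ enumerations of its free variables. Let $K_i$ be the set of values of $p_i$ for which $\beta_{ii}$ is false.

Branch, depth first, on the truth values of $\alpha_{ij},\beta_{ij},\gamma_{ij}$ for $i<j$. Use Lemma~\ref{lem:stair} to abandon a branch as soon as no point of $\prod_iK_i$ has the chosen values. Accept at a leaf if all $\gamma_{ij}$ are true and there is no sequence as in Lemma~\ref{lem:paths} with $r\ge2$. This is a reachability test on at most $k$ vertices. The sets $K_i$ take care of $r=1$, so the algorithm is correct by Lemmas~\ref{lem:equal} and~\ref{lem:paths}.

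Each search tree has depth $O(k^2)$, and every surviving node has a surviving leaf below it. Distinct surviving leaves correspond to distinct cells. Lemma~\ref{lem:cells} now gives the running time. The last two claims follow from $2k\sqrt{\log n}\le k^2+\log n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Call a network \emph{plain} if it is built from constraints $u\{<\}v$, $u\{\inc\}v$ and $u\{<,>\}v$, with all other pairs unconstrained. If a pair receives both $\{<\}$ and $\{<,>\}$, we keep the former. Neighbours in a plain network are never equivalent. By Lemma~\ref{lem:good}, the network $T\circ f$ is then consistent exactly when it has a completion. Explicitly, this is an extension $S$ of $T$ in which every $\{<\}$-constraint points forward and no path of $D_S$ joins the two ends of a $\{\inc\}$-constraint.

\subsection{Few missing timestamps}

Our first gadget lets $2s+2$ free variables choose an $s\times s$ Boolean matrix from an arbitrary list.

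\begin{definition}
The \emph{selector} of dimension $s$ with \emph{options} $R_1,\dots,R_M\subseteq[s]^2$ has free variables $a_0,\dots,a_s$ and $b_0,\dots,b_s$. Its stamped variables, in order, are $\ell_0$ followed by $M$ blocks. Block $r$ consists of $\ell_r$, then a variable $w_{rij}$ for each $(i,j)\in R_r$, and then $e_r$. The constraints are:
\begin{enumerate}
\item $a_i\{<,>\}\ell_r$ for every $a_i$ and $\ell_r$, and $b_i\{<,>\}e_r$ for every $b_i$ and $e_r$;
\item $w_{rij}\{<,>\}a_i$ and $w_{rij}\{<,>\}b_j$ for every $w_{rij}$;
\item $\ell_0\{<\}a_0$, \ $a_0\{<\}\ell_M$ and $a_0\{<\}b_0$;
\item $a_0\{\inc\}a_i$ and $b_0\{\inc\}b_i$ for $i\in[s]$, and $\ell_{r-1}\{\inc\}e_r$ for $r\in[M]$.
\end{enumerate}
An order $S$ \emph{displays} the set of pairs $(i,j)\in[s]^2$ such that $a_i$ reaches $b_j$ in $D_S$.
\end{definition}

\begin{lemma}\label{lem:selector}
Every completion of a selector displays a superset of some option. Every option is displayed exactly by some completion.
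\end{lemma}
\begin{proof}
Let $S$ be a completion, and let $r$ be least with $a_0<_S\ell_r$. By (3) we have $r\in[M]$, and $D_S$ contains the path $\ell_{r-1}\to a_0\to b_0$. The constraint $\ell_{r-1}\{\inc\}e_r$ therefore forces $e_r\to b_0$. Since $a_0\to\ell_r$ and $e_r\to b_0$, the other constraints in (4) force $a_i<_S\ell_r$ and $e_r<_Sb_j$ for all $i,j\in[s]$. As $S$ extends $T$, we get $a_i\to w_{rij}\to b_j$ for every $(i,j)\in R_r$.

Conversely, given $r$, put $a_0,\dots,a_s$ immediately before $\ell_r$, and $b_0,\dots,b_s$ immediately after $e_r$. The constraints in (3) point forward. Every stamped variable other than the $w_{rij}$ of block $r$ is a source or a sink. Hence the only nontrivial paths between free variables are $a_0\to b_0$ and the paths $a_i\to w_{rij}\to b_j$ for $(i,j)\in R_r$. Finally, $\ell_{r'-1}$ has an outgoing arc only if $r'\le r$, and $e_{r'}$ has an incoming arc only if $r'>r$. So (4) holds, and the order displays $R_r$.
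\end{proof}

Two selectors can compare their matrices entry by entry using only $2s$ constraints.

\begin{lemma}\label{lem:clique}
Given a graph $G$ on $N$ vertices with at least one edge, and an integer $t$ with $2\le t\le N$, one can construct in polynomial time a plain instance of {\potc} with
\[
N\le n\le N^{O(1)}\quad\text{and}\quad\sqrt{\log N}\le k\le O(t^2\sqrt{\log N})
\]
that is a yes-instance if and only if $G$ has a clique of size $t$.
\end{lemma}
\begin{proof}
Let $s$ be least with $s^2\ge2\lceil\log N\rceil$. Give the vertices $v$ of $G$ distinct sets $R_v\subseteq[s]^2$, all of size $\lceil\log N\rceil$. Then $R_u\subseteq R_v$ implies $u=v$. For each ordered pair $(u,v)$ of adjacent vertices, put
\[
R_{uv}=\{(j,i):(i,j)\in[s]^2\setminus R_u\}\cup\{(s+j,s+i):(i,j)\in[s]^2\setminus R_v\}.
\]
For $\mu\in[t]$, create a \emph{vertex selector} of dimension $s$ with options $R_v$ and free variables $a^\mu_i,b^\mu_i$. For $1\le\mu<\nu\le t$, create a \emph{pair selector} of dimension $2s$ with options $R_{uv}$ and free variables $a^{\mu\nu}_i,b^{\mu\nu}_i$. For all $\mu<\nu$ and $i\in[s]$, add the constraints
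\[
b^\mu_i\{<\}a^{\mu\nu}_i,\qquad a^\mu_i\{\inc\}b^{\mu\nu}_i,\qquad
b^\nu_i\{<\}a^{\mu\nu}_{s+i},\qquad a^\nu_i\{\inc\}b^{\mu\nu}_{s+i}.
\]
Let $T$ be the concatenation of the stamped orders, with the vertex selectors first. The size bounds are immediate.

Suppose that there is a completion. By Lemma~\ref{lem:selector}, selector $\mu$ displays a superset of some $R_{v_\mu}$, and selector $\mu\nu$ displays a superset of some $R_{uv}$. If $(i,j)\in R_{v_\mu}\setminus R_u$, there is a path
\begin{equation}\label{eq:cross}
a^\mu_i\rightsquigarrow b^\mu_j\to a^{\mu\nu}_j\rightsquigarrow b^{\mu\nu}_i,
\end{equation}
which violates a $\{\inc\}$-constraint. Thus $v_\mu=u$. In the same way $v_\nu=v$. So $v_1,\dots,v_t$ are pairwise adjacent.

Conversely, given a clique $v_1,\dots,v_t$, concatenate completions of the selectors that display exactly $R_{v_\mu}$ and $R_{v_\mu v_\nu}$. Every arc between selectors goes from a vertex selector to a pair selector, so a path changes selector at most once. In particular, the constraints inside each selector still hold. A path from $a^\mu_i$ to $b^{\mu\nu}_i$ would have the form~\eqref{eq:cross} for some $j$. This requires both $(i,j)\in R_{v_\mu}$ and $(i,j)\notin R_{v_\mu}$. The same argument applies to $a^\nu_i$ and $b^{\mu\nu}_{s+i}$. Hence the order is a completion.
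\end{proof}

Reductions in which the new parameter depends on $\log N$ are a known way to connect exact running times with parameterized classes~\cite{ADF}. See also~\cite{Molter} for recent running-time bounds under $\mathrm{FPT}\ne\mathrm{W}[1]$. Here we obtain a match for both consequences in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $h$ be a computable, nondecreasing, unbounded function from positive integers to positive integers. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the following hold for {\potc}, even on plain networks.
\begin{enumerate}
\item It is not solvable in $2^{O((k^2+k\sqrt{\log n})/h(k))}n^{O(1)}$ time.
\item It is not solvable in polynomial time on instances with $k\le h(n)\sqrt{\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:clique} to a nontrivial instance $(G,t)$ of \textsc{Clique}. For an absolute constant $c$ we have $k\le ct^2\sqrt{\log n}$ and $k^2+k\sqrt{\log n}\le ct^4\log N$.

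Suppose that $h(\lceil\sqrt{\log N}\,\rceil)\ge ct^4$. Then $h(n)\ge h(k)\ge ct^4$, so an algorithm of either kind solves the instance in $N^{O(1)}$ time, with an exponent independent of $t$. Otherwise $N$ is bounded by a computable function of $t$, and we use exhaustive search. Either algorithm would thus put \textsc{Clique} in FPT.
\end{proof}

\subsection{No timestamps}

When $k=n$, the term $k\log k$ dominates. We now show that a {\pot} network can indeed encode $\Omega(\log n)$ clauses per variable. Our gadgets must share variables without interfering with each other, and the next lemma arranges this. The \emph{quotient} of a graph by a partition is the multigraph obtained by contracting each class and keeping all edges. Two parallel edges count as a cycle of length two.

\begin{lemma}\label{lem:cluster}
Let $b,g,\Delta\ge2$ be integers. Let $H$ be a simple graph with $M$ vertices and maximum degree at most $\Delta$, whose vertices are divided into at most six levels. In polynomial time one can partition the vertices into at most $2M/b+6(b\Delta)^{g+1}$ classes such that:
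\begin{enumerate}
\item each class has at most $b$ vertices, all on one level;
\item the quotient has no loops;
\item on each cycle of length at most $g$ in the quotient, the two edges meeting at a class have the same endpoint in that class.
\end{enumerate}
In particular, the quotient has no parallel edges.
\end{lemma}
\begin{proof}
Start with singletons. As long as possible, merge two classes on the same level that both have size at most $b/2$ and are at distance greater than $g$ in the current quotient. A new loop, or a new cycle of length at most $g$, would come from a path of length at most $g$ between the two classes. So (1)--(3) are preserved.

At the end, at most $2M/b$ classes have size greater than $b/2$. On each level, the remaining classes are within distance $g$ of each other in a graph of maximum degree at most $b\Delta$. There are at most $(b\Delta)^{g+1}$ of them.
\end{proof}

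A \emph{rectangle system} has variables ranging over $[q]$. For each ordered pair $(y,z)$ of distinct variables it has at most one \emph{rule}, which prohibits $(y,z)\in I\times J$ for two nonempty intervals $I,J\subseteq[q]$. We encode general binary constraints in this form by representing a group of values as an injection. A related idea appears in the work of Cygan et al.~\cite{Cygan} on subgraph isomorphism.

\begin{lemma}\label{lem:rect}
Let $d$ be a prime. Consider a binary constraint satisfaction instance with $M$ variables over $\mathbb Z_d$ whose constraint graph has maximum degree at most $d$. In time polynomial in $M$ and $d$, it can be transformed into an equisatisfiable rectangle system with $q=2d^2$ and $O(M)+d^{O(1)}$ variables, each occurring in $d^{O(1)}$ rules.
\end{lemma}
\begin{proof}
We may assume that each pair of variables has at most one constraint. Apply Lemma~\ref{lem:cluster} to the constraint graph with $b=d^2$ and $g=2$. This gives $2M/d^2+d^{O(1)}$ classes, with no constraint inside a class and at most one between any two. Within each class, give the variables $x$ distinct numbers $\iota(x)\in[d^2]$.

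Identify $[q]$ with the set $\mathbb Z_d^2\times\{0,1\}$ of \emph{tokens}, and define
\[
\lambda_x(\xi,\eta,e)=\eta+\iota(x)\xi\bmod d.
\]
We claim that for every class $G$ and every assignment $\varphi\colon G\to\mathbb Z_d$, there are distinct tokens $j_x$, $x\in G$, with $\lambda_x(j_x)=\varphi(x)$. The tokens available to $x$ form two copies of a line in $\mathbb Z_d^2$, whose slope is determined by $\iota(x)\bmod d$. If the lines of a set $Y\subseteq G$ have $r\le d$ distinct slopes, then $|Y|\le rd$. These lines cover at least $rd-\binom r2\ge rd/2$ points, so at least $rd$ tokens are available to $Y$. The claim follows from Hall's theorem.

The system has a variable $\pi_x$ for each $x$, and a variable $o_{G,j}$ for each class $G$ and token $j$. There are two kinds of rules.
\begin{enumerate}
\item For $x\in G$ and each token $j$, require that $\pi_x=j$ implies $o_{G,j}=\iota(x)$. One rule on $(\pi_x,o_{G,j})$ excludes smaller values of $o_{G,j}$, and one on $(o_{G,j},\pi_x)$ excludes larger values. A rule with an empty interval is omitted.
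\item For each constraint on $x\in G$ and $x'\in G'$, and all tokens $j,j'$ such that $(\lambda_x(j),\lambda_{x'}(j'))$ violates it, prohibit $(o_{G,j},o_{G',j'})=(\iota(x),\iota(x'))$.
\end{enumerate}
By the choice of the classes, each ordered pair receives at most one rule. The size bounds are immediate.

If the system is satisfied, then $x\mapsto\lambda_x(\pi_x)$ satisfies all constraints. Conversely, given a satisfying assignment, take tokens as in the claim and set $\pi_x=j_x$ and $o_{G,j_x}=\iota(x)$ for $x\in G$. Give all other $o_{G,j}$ the value $q$, which is not the number of any variable. This satisfies all rules.
\end{proof}

\begin{lemma}\label{lem:rulers}
Consider a rectangle system over $[q]$, $q\ge2$, with $M$ variables, each occurring in at most $\Delta$ rules, where $\Delta\ge1$. In time polynomial in $M$ and $q$, it can be transformed into a plain network with $O(M)+(q\Delta)^{O(1)}$ variables that is consistent if and only if the system is satisfiable.
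\end{lemma}
\begin{proof}
For each variable $y$, create nine \emph{copies}: $y^i$ on level $i$ for $i\in[5]$, and $\hat y^1,\dots,\hat y^4$ on level $0$. Let $H$ be the graph on the copies with the following edges, each written with its lower level first.
\begin{itemize}
\item Type A: $\hat y^iy^i$ for $i\in\{1,3\}$, and $\hat y^iy^5$ for $i\in\{2,4\}$.
\item Type B: $\hat y^iy^5$ for $i\in\{1,3\}$, and $\hat y^iy^i$ for $i\in\{2,4\}$.
\item Type C: $y^1y^2$ and $y^3y^4$.
\item Type D: $y^2z^3$ for each rule on $(y,z)$.
\item Type E: $y^1z^4$ for each rule on $(y,z)$.
\end{itemize}
This graph is simple and has maximum degree $O(\Delta)$. Apply Lemma~\ref{lem:cluster} with $b=q$ and $g=6$.

For each class, create a \emph{ruler} of new variables with $c_0\{<\}c_1\{<\}\cdots\{<\}c_q$. Write $c^u_j$ for the variables in the ruler of the class containing the copy $u$. The network consists of the copies and the rulers, so its size is as claimed.

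For each copy $u$, impose $c^u_0\{<\}u\{<\}c^u_q$ and $u\{<,>\}c^u_j$ for all $j$. In a solution there is then a unique $j=\val(u)$ with $c^u_{j-1}<u<c^u_j$. Each edge $uv$ of $H$ contributes the following constraints, where $[a,b]\times[a',b']$ is the prohibited rectangle for types D and E.
\begin{itemize}
\item Type A: $u\{<\}v$, and $c^u_j\{\inc\}c^v_j$ for all $j$.
\item Type B: $u\{\inc\}v$, and $c^u_j\{<\}c^v_j$ for all $j$.
\item Type C: $u\{<\}v$.
\item Type D: $c^u_b\{<\}c^v_{a'-1}$.
\item Type E: $c^u_{a-1}\{\inc\}c^v_{b'}$.
\end{itemize}

Suppose that the network has a solution. Type A excludes $c^u_j<u<v<c^v_j$, and so forces $\val(u)\le\val(v)$. Type B excludes $u<c^u_j<c^v_j<v$, and so forces $\val(u)\ge\val(v)$. Hence $\val(y^1),\val(y^3)\ge\val(y^5)$ and $\val(y^2),\val(y^4)\le\val(y^5)$. If the assignment $y\mapsto\val(y^5)$ violated a rule on $(y,z)$, we would have
\begin{equation}\label{eq:rule}
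c^{y^1}_{a-1}<y^1<y^2<c^{y^2}_b<c^{z^3}_{a'-1}<z^3<z^4<c^{z^4}_{b'},
\end{equation}
contrary to the constraint of type E.

Conversely, take a satisfying assignment of the system. Order the rulers one after another by increasing level, and insert each copy of $y$ into the gap of its ruler given by the value of $y$. In the resulting order $S$, all $\{<\}$-constraints point forward.

Suppose that a path of $D_S$ joins the ends of a $\{\inc\}$-constraint contributed by the edge $uv$. Whenever the path moves to another class and its ruler, it uses a constraint of type A--D and the level increases. So it follows a sequence of at most five edges of $H$. Either this sequence is the single edge $uv$, or together with $uv$ it forms a cycle of length at most six in the quotient. By Lemma~\ref{lem:cluster}(3), in both cases it is a path from $u$ to $v$ in $H$ itself, with increasing levels and no edge of type E.

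If $uv$ has type A or B, the only such path is $uv$. Indeed, the neighbours of $\hat y^i$ in $H$ are $y^i$ and $y^5$, and all neighbours of $y^5$ are on level $0$. The path of $D_S$ then implies $\val(u)>\val(v)$ for type A, and $\val(u)<\val(v)$ for type B. But the two values are equal.

If $uv=y^1z^4$ has type E, the only such path is $y^1y^2z^3z^4$. The path of $D_S$ then visits the variables of~\eqref{eq:rule} in that order. This gives $y\in[a,b]$ and $z\in[a',b']$, contrary to the rule. Hence $S$ is good and the network is consistent.
\end{proof}

The last step is the standard bundling of Boolean choices into one variable with a large domain; compare Traxler~\cite{Traxler}.

\begin{theorem}\label{thm:sat}
There is a polynomial-time many-one reduction from 3-SAT with $m$ clauses to {\pot} on plain networks with $O(m/\log m)$ variables. Consequently, a $2^{O(n)}$-time algorithm for {\pot} would solve 3-SAT in $2^{O(m/\log m)}$ time.
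\end{theorem}
\begin{proof}
At the cost of a constant factor in $m$, we may assume that each clause has at most three literals and each variable occurs in at most three clauses~\cite{Tovey}. Formulas of bounded size are solved directly. Otherwise, choose a prime $d$ between $m^\varepsilon$ and $2m^\varepsilon$, where $\varepsilon>0$ is a small constant.

Split the clauses into $M=O(m/\log m)$ bundles of at most $\log_3d$ clauses. For each bundle, there are at most $d$ ways to pick one literal from each clause with no two picks complementary. If there are none, the formula is unsatisfiable. Otherwise, introduce a variable over $\mathbb Z_d$ and fix a surjection from $\mathbb Z_d$ onto these choices. For two bundles that share a Boolean variable, add a constraint that prohibits complementary picks.

This instance is equisatisfiable with the formula, and its constraint graph has maximum degree at most $6\log_3d\le d$. Lemmas~\ref{lem:rect} and~\ref{lem:rulers} turn it into a plain network with $O(M)+d^{O(1)}$ variables. For small enough $\varepsilon$, the second term is $O(\sqrt m)$.
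\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

The tractability of $T\circ f$ survives the loss of $O(\sqrt{\log n})$ timestamps, and by Theorem~\ref{thm:lower} it survives no more unless $\mathrm{FPT}=\mathrm{W}[1]$. Theorem~\ref{thm:main} also applies to the networks $P\circ f$ of~\cite{EL23} whenever the partial order $P$ has a chain containing all but $k$ variables: take that chain as $T$.

The two terms in our exponent do not have the same status. The factor $\sqrt{\log n}$ is necessary under $\mathrm{FPT}\ne\mathrm{W}[1]$. The term $k\log k$ is supported only by the reduction in Theorem~\ref{thm:sat}, and for $k=n$ our algorithm does not improve the known bounds for {\pot}.

It would be interesting to characterize all families of partial orders $P$ for which $P\circ f$ is tractable. The number of linear extensions is not the right measure, since a chain together with $\sqrt{\log n}$ isolated elements already has superpolynomially many. Another question is whether Lemma~\ref{lem:cells}, which does not mention partial orders, yields algorithms for other problems in which a few elements must be inserted into a known order.

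\end{document}
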